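# Sharp Limits on the Gain of Adaptive Sampling in Blind Estimation of Primary User Traffic Parameters

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Gabran, Pawełczak, Liu and Cabric derived Cramér-Rao (CR) bounds for jointly estimating the duty cycle and the rates of exponential on-off traffic from $N$ uniformly spaced, error-free samples in a window of length $T$. We determine how far these bounds can be lowered by placing the samples differently. For the duty cycle, and for every $N\ge2$ and $T$, no non-adaptive schedule improves on uniform sampling, and adaptive sampling gains at most a factor $\kappa_u\approx1.034$. For the arrival and departure rates, the reciprocal of the CR bound is at most $\kappa_\lambda\approx1.544$ times that of the best uniform schedule fitting in the window, plus a term independent of $N$ and $T$. Neither constant can be reduced: with error-free sensing, a scheme with two inter-sample times approaches them as $N$ grows and one state becomes rare. We also show that, if the traffic time scale is known only within a factor $R$, every non-adaptive schedule loses a factor of order $\ln R$ for the rates, and we find the asymptotically exact constant for error-free sensing and an unrestricted window. All lower bounds remain valid under sensing errors.**

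## I. INTRODUCTION

A Secondary User (SU) in a Dynamic Spectrum Access network learns the traffic of a Primary User (PU) by sensing the channel. Energy limits the number of samples and delay limits the observation window, but the SU is free to choose when to sample. It can space the samples unevenly, randomize them, or let each outcome determine the next sampling time. A bound derived for uniform sampling does not say how much this freedom is worth.

Gabran et al. [1] gave closed-form CR bounds for the blind joint estimation of the duty cycle $u$ and the rates $\lambda_f$ and $\lambda_n$, assuming uniform, error-free sampling. Their earlier work [2] treats sample averaging under non-uniform sampling, and CR bounds with one parameter known. Liang and Liu [3] showed that random sampling can be much better than sparse uniform sampling for estimating a rate. They found the best and worst schedules under a sparsity condition, with $u$ known. Equal spacing is optimal for estimating the mean of an Ornstein-Uhlenbeck process [4]. For on-off traffic, which has the same correlation function, this settles the question for linear estimators of $u$ only. Adaptive sampling of a symmetric two-state chain was studied in [5], and an adaptive Bayesian scheme for two unknown rates was compared numerically with periodic sampling in [6]. To our knowledge, no sharp limit is known on what an arbitrary scheme can gain when both parameters are unknown and both $N$ and $T$ are constrained.

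This work makes three contributions. First, we prove that the duty cycle bound of [1] holds for every non-adaptive schedule, and that $\kappa_u\approx1.034$ is the largest factor by which adaptive sampling can lower it. Second, we prove that the corresponding large-sample factor for the rates, relative to the best uniform schedule, is $\kappa_\lambda\approx1.544$. Third, we quantify the loss of non-adaptive schedules when the time scale is unknown. The proofs combine the duality of optimal design [7] with a potential function of the kind used for Markov decision processes [8]. The main new observation is that the resulting inequalities are convex in $u$, which largely reduces the problem to the extreme duty cycles.

## II. SYSTEM MODEL

We use the traffic model of [1]. The PU state is a stationary Markov process with exponential off- and on-times of rates $\lambda_f$ and $\lambda_n$. State 0 is idle and state 1 is busy. Let

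$$s=\lambda_f+\lambda_n,\qquad u=\lambda_f/s,\qquad \bar u=1-u,\qquad v=u\bar u .$$

For an interval of length $t>0$, put $x=st$ and

$$\Gamma=e^{-x},\qquad y=1-\Gamma,\qquad \psi=\frac{x}{e^x-1},\qquad \sigma=\frac{\Gamma}{\psi^2}=\frac{\sinh^2(x/2)}{(x/2)^2}.$$

The transition probabilities are $\Pr_{01}=uy$ and $\Pr_{10}=\bar uy$. The function $\psi$ decreases from 1 to 0, and $\sigma$ is increasing. We will often use

$$y\psi=x\Gamma,\qquad \sigma\ge1+\frac{x^2}{12},\qquad \psi^2\le\Gamma,\qquad \frac{\sigma}{y}=\frac{e^x-1}{x^2}. \tag{1}$$

A *sampling scheme* takes $N\ge2$ samples at times $0\le t_1\le\dots\le t_N\le T$. Each time may depend on the earlier sensing outcomes and on auxiliary randomness that is independent of the traffic and its parameters. The scheme is *non-adaptive* if the times depend on the auxiliary randomness only. Let $z_n$ be the PU state at $t_n$, and let $x_n=s(t_{n+1}-t_n)$. Uniform sampling has spacing $T_c=T/(N-1)$. The subscript $c$ denotes evaluation at $x_c=sT_c$.

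Sensing outcomes may suffer independent false alarms and mis-detections with probabilities $P_f$ and $P_m$. An SU with an error-free detector can simulate these errors using auxiliary randomness, and discarding data cannot increase the Fisher information. It therefore suffices to prove the lower bounds for $P_f=P_m=0$, which we assume in all derivations.

Perturb the parameters $(\ln(u/\bar u),\ln s)$ in a direction $(a,b)$. The derivatives of $\ln\Pr_{01}$ and $\ln\Pr_{10}$ are $\bar ua+b\psi$ and $b\psi-ua$. Define

$$G_0(x)=\frac{(\bar ua+b\psi)^2}{\bar u+u\Gamma},\qquad G_1(x)=\frac{(b\psi-ua)^2}{u+\bar u\Gamma}.$$

Given the auxiliary randomness, the likelihood is the probability of $z_1$ times a product of transition probabilities, even for an adaptive scheme. The score is thus a sum of martingale differences, and the Fisher information in the direction $(a,b)$ is

$$I(a,b)=va^2+E\sum_{n=1}^{N-1}y(x_n)\big[(1-z_n)\,uG_0(x_n)+z_n\,\bar uG_1(x_n)\big]. \tag{2}$$

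An interval of length zero contributes nothing. The blind CR bounds of the scheme are

$$V_u=\sup_{(a,b)}\frac{v^2a^2}{I(a,b)},\qquad V_{\lambda_f}=\sup_{(a,b)}\frac{\lambda_f^2(\bar ua+b)^2}{I(a,b)},\qquad V_{\lambda_n}=\sup_{(a,b)}\frac{\lambda_n^2(b-ua)^2}{I(a,b)}. \tag{3}$$

These are the usual expressions in the inverse Fisher matrix whenever that matrix is invertible. For uniform, error-free sampling they are the quantities $V_{u,CR}$, $V_{\lambda_f,CR}$ and $V_{\lambda_n,CR}$ of [1]. In particular, [1, Eq. (13)] can be written as

$$V_{u,CR}=\frac{v}{1+(N-1)\tanh(x_c/2)}. \tag{4}$$

## III. CRAMÉR-RAO BOUNDS FOR THE DUTY CYCLE $u$ UNDER ARBITRARY SAMPLING

### A. Non-Adaptive Sampling

For a non-adaptive scheme, each $z_n$ has mean $u$ given the schedule. Hence (2) becomes

$$\frac{I(a,b)}{v}=a^2+E\sum_{n=1}^{N-1}y(x_n)\big[G_0(x_n)+G_1(x_n)\big]. \tag{5}$$

For $a=1$, the Cauchy-Schwarz inequality gives

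$$y(G_0+G_1)\ge\tanh(x/2),\quad\text{with equality if and only if}\quad b=(2u-1)\frac{\tanh(x/2)}{x}. \tag{6}$$

The best linear unbiased estimator for a fixed schedule has variance $v/(1+\sum_n\tanh(x_n/2))$, which equal spacing minimizes [4]. If $u\ne1/2$ and two positive intervals differ, no single $b$ gives equality in (6) for both. The CR bound is then strictly below the variance of the linear estimator. The next theorem shows that this advantage never makes up for the uneven spacing.

*Theorem 1:* For all $N\ge2$, $T$, $u$, $\lambda_f$, $P_f$ and $P_m$, every non-adaptive scheme satisfies

$$V_u\ge V_{u,CR}.$$

With error-free sensing, equality holds if and only if all inter-sample times equal $T_c$ almost surely.

*Proof:* See Appendix A. □

### B. An Upper Bound on the Fisher Information of Adaptive Schemes

An adaptive scheme can treat the two states differently, and it can change the fraction of samples that find the PU busy. However, its numbers of observed $0\to1$ and $1\to0$ transitions differ by at most one. The following lemma assigns a multiplier $C$ to this constraint, and multipliers $A$ and $B$ to the sample and time budgets.

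*Lemma 1:* Fix $u\in(0,1)$ and $(a,b)$. Suppose that $A,B\ge0$ and $C\in\mathbb R$ satisfy

$$G_0(x)\le\bar u\,\frac{A+Bx}{y}-C,\qquad G_1(x)\le u\,\frac{A+Bx}{y}+C\qquad\text{for all }x>0. \tag{7}$$

Then every sampling scheme satisfies

$$\frac{I(a,b)}{v}\le a^2+(N-1)(A+Bx_c)+\Delta, \tag{8}$$

where $\Delta=0$ if $\max\{C/\bar u,-C/u\}\le B$, and $\Delta=A$ otherwise.

*Proof:* See Appendix B. □

Condition (7) also makes sense at $u=0$ and $u=1$, where it is much simpler. The next lemma transfers it to intermediate duty cycles.

*Lemma 2:* Fix $a$, $A$ and $B$, and let $b$ be an affine function of $u$. For each $x>0$, both $G_0(x)$ and $G_1(x)$ are convex in $u\in[0,1]$. Consequently, if (7) holds at two values of $u$, it holds at every value between them, with $C$ interpolated linearly.

*Proof:* Each $G_i$ is the square of an affine function of $u$ divided by a positive affine function, and is therefore convex. The right-hand sides of (7) are affine in $u$. □

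### C. Adaptive Sampling

Define

$$\kappa_u=\max_{x>0}\frac{1+e^{-x}}{1+x^2/(e^x-1)^2}\approx1.0341 .$$

The maximum occurs at $x\approx1.9$.

*Theorem 2:* For all $N\ge2$, $T$, $u$, $\lambda_f$, $P_f$ and $P_m$, every sampling scheme satisfies

$$V_u\ \ge\ \frac{v}{1+(N-1)\dfrac{1-\Gamma_c}{1+\psi_c^2}}\ \ge\ \frac{V_{u,CR}}{\kappa_u}. \tag{9}$$

*Proof:* See Appendix C. □

The theorem covers schemes that happen to be tuned to the true parameters. Thus no unbiased estimator of $u$, under any sampling scheme, has a root mean squared (RMS) error more than 1.7% below $\sqrt{V_{u,CR}}$.

## IV. CRAMÉR-RAO BOUNDS FOR THE RATES $\lambda_f$ AND $\lambda_n$ UNDER ARBITRARY SAMPLING

We state the results for $\lambda_f$. Exchanging the two states gives the same results for $\lambda_n$.

### A. Adaptive Sampling

For large $x_c$, the bound $V_{\lambda_f,CR}$ grows exponentially because successive samples become independent. An arbitrarily large gain is then available by sampling uniformly over a shorter window. The appropriate benchmark is therefore

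$$V^*_{\lambda_f}=\inf_{0<T'\le T}V_{\lambda_f,CR}(N,T'),$$

the best error-free uniform bound within the budget. Define

$$\kappa_\lambda=\min_{x>0}\frac{e^x-1}{x^2}=1.5441\ldots,$$

which is attained at $x_\lambda=1.5936\ldots$. This number is familiar as the loss from inspecting an exponential lifetime only once, at the best time [9].

*Theorem 3:* For all $N\ge2$, $T$, $u$, $\lambda_f$, $P_f$ and $P_m$, every sampling scheme satisfies

$$V_{\lambda_f}\ge\frac{\lambda_f^2}{v\,[1+(N-1)(1-\Gamma_c)]} \tag{10}$$

and

$$\frac{\lambda_f^2}{V_{\lambda_f}}\le\kappa_\lambda\frac{\lambda_f^2}{V^*_{\lambda_f}}+v. \tag{11}$$

*Proof:* See Appendix D for (10) and Appendix E for (11). □

In (10), $v(N-1)(1-\Gamma_c)$ is the expected number of $0\to1$ transitions seen by uniform sampling. For fixed traffic parameters and $T_c$, the quantity $\lambda_f^2/V^*_{\lambda_f}$ grows linearly in $N$. Hence (11) gives $V^*_{\lambda_f}/V_{\lambda_f}\le\kappa_\lambda+O(1/N)$.

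### B. Non-Adaptive Sampling with an Unknown Time Scale

The benchmark $V^*_{\lambda_f}$ uses a spacing matched to $s$. For example, the spacing $(\ln3)/s$ gives $V_{\lambda_f}/\lambda_f^2\le2.2/((N-1)v)$, by Appendix E. No non-adaptive scheme can be matched to all time scales at once. With $\mathrm{Li}_2$ denoting the dilogarithm, let

$$\Lambda(u)=\frac{\pi^2}{3}v+\bar u^2\,\mathrm{Li}_2(-u/\bar u)+u^2\,\mathrm{Li}_2(-\bar u/u).$$

For instance, $\Lambda(1/2)=\pi^2/24$.

*Theorem 4:* Fix $u\in(0,1)$, $s_0>0$ and $R>1$, and leave the window length unrestricted. For all $P_f$ and $P_m$, every non-adaptive scheme satisfies

$$\sup_{s_0\le s\le Rs_0}\frac{V_{\lambda_f}}{\lambda_f^2}\ge\frac{\ln R}{(N-1)\Lambda(u)}. \tag{12}$$

With error-free sensing, independent log-uniform inter-sample times attain (12) within a factor $1+o(1)$ as $R\to\infty$.

*Proof:* See Appendix F. □

## V. A SAMPLING SCHEME THAT APPROACHES THE BOUNDS

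Fix $0<\delta\le1$. The *two-interval scheme* starts at time 0, waits $T_c$ after an idle sample, and waits $\delta T_c$ after a busy sample. It always stays inside the window, and it uses no knowledge of the traffic parameters.

*Theorem 5:* Assume error-free sensing and fix $s$ and $T_c$. Let $N\to\infty$, then $u\to0$, and then $\delta\to0$. The two-interval scheme satisfies

$$\frac{V_{u,CR}}{V_u}\to\frac{1+\Gamma_c}{1+\psi_c^2},\qquad \frac{NvV_{\lambda_n}}{\lambda_n^2}\to\frac1{1-\Gamma_c}.$$

If $x_c\ge x_\lambda$, it also satisfies $V^*_{\lambda_n}/V_{\lambda_n}\to\kappa_\lambda(1-\Gamma_c)$. With the states exchanged and $u\to1$, the same statements hold with $\lambda_f$ in place of $\lambda_n$. Consequently, neither $\kappa_u$ in (9) nor $\kappa_\lambda$ in (11) can be replaced by a smaller constant.

*Proof:* See Appendix G. □

The CR bounds of this scheme are attained as asymptotic variances. Its samples form a Markov chain with transition probabilities $p=uy(x_c)$ and $q=\bar uy(\delta x_c)$, whose empirical estimates are asymptotically normal and efficient [10]. The parameter $s$ is the unique root of $p/y(sT_c)+q/y(\delta sT_c)=1$, and then $u=p/y(sT_c)$. This inversion is smooth, so the plug-in estimators are also asymptotically efficient.

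## VI. NUMERICAL RESULTS

Table I evaluates (4) and (9) for a setting used in [1]: $T=50$ s, $u=0.3$ and $\lambda_f=0.9\ \mathrm{s}^{-1}$. The room for improvement is largest near $x_c=2$, and it vanishes for both dense and sparse sampling.

**TABLE I.** Lower bounds on the RMS error of unbiased estimators of $u$.

| $N$ | $x_c$ | Non-adaptive schemes | All schemes |
|---|---|---|---|
| 31 | 5 | 0.0828 | 0.0826 |
| 51 | 3 | 0.0674 | 0.0666 |
| 76 | 2 | 0.0601 | 0.0591 |
| 151 | 1 | 0.0546 | 0.0541 |
| 301 | 0.5 | 0.0531 | 0.0529 |

Expression (G.1) gives the large-$N$ performance of the two-interval scheme at any duty cycle. At $u=0.01$, the choice $x_c=2$, $\delta=0.5$ gives $V_{u,CR}/V_u\approx1.019$. The choice $x_c=5$, $\delta=0.07$ gives $V^*_{\lambda_n}/V_{\lambda_n}\approx1.51$.

## VII. CONCLUSIONS

We determined how far the blind CR bounds of [1] can be lowered through the choice of sampling times. For the duty cycle, uniform sampling is exactly optimal among non-adaptive schemes, and feedback gains at most a factor of about 1.034. For the rates, the large-sample gain over the best uniform schedule is at most about 1.544. Both constants are sharp. By contrast, fixing the schedule without knowing the time scale costs a factor that grows logarithmically with the range of scales.

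The lower bounds hold with sensing errors, but the benchmarks and the sharpness results assume error-free sensing. We do not claim that the same constants limit the gain over uniform sampling with a noisy detector. In the related problem of estimating a small fraction of biased coins, adaptive retesting gains an unbounded factor [11].

## APPENDIX A

*Proof of Theorem 1:* We first record some estimates for

$$c(x)=\frac x2\coth\frac x2=\psi+\frac x2=1+\sum_{n\ge1}\frac{2x^2}{x^2+4\pi^2n^2}.$$

These expressions, with termwise differentiation of the series, give

$$\max\{1,x/2\}\le c\le1+x/2,\qquad 0\le c'\le\min\{x/6,1/2\},\qquad c''\le1/6 .$$

Write $\mathcal Dg=g-2g'+g''$, so that $(\Gamma g)''=\Gamma\,\mathcal Dg$. Then

$$\mathcal D(xc)=(x-2)c+2(1-x)c'+xc''\le\frac{3x}2-2+\frac{x(x-2)_+}{2}. \tag{A.1}$$

Let $\tau=\tanh(x_c/2)$ and $\theta=\tau/x_c\in(0,1/2)$. Take $a=1$ and $b=(2u-1)\theta$. By Lemma 2, $y(G_0+G_1)$ is convex in $u$. Its values at $u=0$ and $u=1$ coincide, so for every $u$,

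$$y(G_0+G_1)\le f(x):=y\Big[(1-\theta\psi)^2+\frac{\theta^2\psi^2}{\Gamma}\Big]=1-\Gamma\,(1+2\theta x-2\theta^2xc).$$

By (6) at $u=0$, we have $f(x)\ge\tanh(x/2)$, with equality at $x_c$. The two functions therefore have the same derivative there:

$$f(x_c)=\tau,\qquad f'(x_c)=\frac{1-\tau^2}{2}=\frac{\Gamma_c(1+\tau)^2}{2}.$$

We show that $f$ lies strictly below its tangent at $x_c$, except at $x_c$ itself. From (A.1),

$$f''/\Gamma\le-(1-2\theta)^2-\theta x\big(2-\theta\max\{3,x+1\}\big).$$

Hence $f$ is strictly concave on $[0,X]$, where $X=2/\theta-1\ge3$. This interval contains $x_c$, because $X-x_c=(2-\tau)/\theta-1\ge3-2\tau$.

For $x\ge X$, the bounds $c\ge x/2$ and $c'\le1/2$ give

$$\frac{f'}{\Gamma}=1+2\theta(x-1)-2\theta^2\big[(x-1)c-xc'\big]\le2+\theta^2-\big(1-\theta(x-1)\big)^2\le\frac94 .$$

Thus $f'(x)\le\frac94\Gamma_ce^{2\tau-3}$ for $x\ge X$. The function $e^{3-2\tau}(1+\tau)^2$ decreases on $[0,1]$ to $4e>9/2$, so $f'(x)<f'(x_c)$ for $x\ge X$. This proves the tangent inequality.

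Since $\sum_nx_n\le(N-1)x_c$ and $f'(x_c)>0$, expression (5) now gives $I(1,b)\le v[1+(N-1)\tau]$. The inequality is strict unless all $x_n=x_c$ almost surely. The theorem follows from (3) and (4). □

## APPENDIX B

*Proof of Lemma 1:* Given the history up to $t_n$, the mean of $z_{n+1}-z_n$ is $(u-z_n)y(x_n)$. Multiply the two inequalities in (7) by $uy$ and $\bar uy$, respectively. This shows that the $n$th summand of (2) is at most

$$v(A+Bx_n)-C(u-z_n)y(x_n).$$

The same holds when $x_n=0$. Summing and taking expectations, we obtain

$$I(a,b)\le va^2+v(N-1)A+vB\,E\sum_{n=1}^{N-1}x_n+C(u-Ez_N).$$

Let $x_N=s(T-t_N)$, so that $\sum_{n<N}x_n\le(N-1)x_c-x_N$. The PU state at the fixed time $T$ has mean $u$. By the Markov property,

$$C(u-Ez_N)=C\,E[(u-z_N)y(x_N)]\le v\tilde C\,E[y(x_N)],\qquad\tilde C=\max\{C/\bar u,-C/u\}.$$

Therefore (8) holds with $\sup_{x\ge0}[\tilde Cy(x)-Bx]$ in place of $\Delta$. If $\tilde C\le B$, this supremum is zero because $y\le x$. In all cases, $G_0,G_1\ge0$ and (7) imply $\tilde Cy\le A+Bx$, so the supremum is at most $A$. □

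## APPENDIX C

*Proof of Theorem 2:* Let $\theta=\psi_c/(1+\psi_c^2)\in(0,1/2)$, and define

$$g(x)=y\big[(1-\theta\psi)^2+\theta^2\big]=(1+\theta^2)y-2\theta x\Gamma+\theta^2x\psi\Gamma .$$

Since $x\psi=xc-x^2/2$, inequality (A.1) gives $\mathcal D(x\psi)\le7x/2-3$. Hence

$$g''/\Gamma\le-(1-2\theta)^2-\theta x\,(2-7\theta/2)<0,$$

and $g$ is concave. Let $A+Bx$ be its tangent at $x_c$. Then $A\ge g(0)=0$ and

$$A+Bx_c=g(x_c)=\frac{y_c}{1+\psi_c^2}.$$

The factor $(1-\theta\psi)^2+\theta^2$ is increasing in $x$. Together with (1), this gives

$$B=g'(x_c)\ge\frac{\Gamma_c}{1+\psi_c^2}\ge\frac{\psi_c^2}{1+\psi_c^2}\ge\theta^2 .$$

Take $a=1$, $b=(2u-1)\theta$ and $C=(1-2u)\theta^2$. At $u=0$, condition (7) reads

$$g(x)\le A+Bx,\qquad \theta^2\psi^2/\Gamma\le\theta^2,$$

and both inequalities hold. At $u=1$ it consists of the same inequalities in the opposite order. By Lemma 2, it holds for every $u$.

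Moreover, $\max\{C/\bar u,-C/u\}\le\theta^2\le B$, so Lemma 1 applies with $\Delta=0$. With (3), this proves the first inequality in (9). The second follows from (4) and

$$\frac{y_c}{1+\psi_c^2}=\frac{1+\Gamma_c}{1+\psi_c^2}\tanh\frac{x_c}2\le\kappa_u\tanh\frac{x_c}2. \qquad\square$$

## APPENDIX D

*Proof of (10):* We first show that, for all $x,x_c>0$,

$$y\big[1+(\psi-\psi_c)^2\big]\le y_c+\Gamma_c(x-x_c). \tag{D.1}$$

With $\zeta=\sqrt{\Gamma_c/\Gamma}$, this is equivalent to

$$y(\psi-\psi_c)^2\le\Gamma Q(\zeta),\qquad Q(\zeta)=1-\zeta^2+2\zeta^2\ln\zeta .$$

For $\zeta\le1$, the inequality $\ln\zeta\ge(\zeta-1/\zeta)/2$ gives $Q\ge(1-\zeta)^2(1+\zeta)$. For $\zeta\ge1$, the inequality $\ln\zeta\ge2(\zeta-1)/(\zeta+1)$ gives $Q\ge2(1-\zeta)^2$.

Suppose first that $\zeta\ge1/2$, so that $Q\ge\frac32(1-\zeta)^2$. With $h=x/2$,

$$0\le\frac{d\psi}{d\sqrt\Gamma}=\frac{h}{\sinh h}\Big(1+\coth h-\frac1h\Big)\le\frac{1+h/3}{1+h^2/6}\le\frac65 .$$

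Hence $(\psi-\psi_c)^2\le\frac{36}{25}\Gamma(1-\zeta)^2\le\Gamma Q$.

Suppose next that $\zeta<1/2$, so that $x_c>x$. Since $\psi/\Gamma=x/y$ is increasing, we have $\zeta^2\psi\le\psi_c\le\psi$. By (1), $y\psi^2\le\Gamma/\kappa_\lambda\le2\Gamma/3$. Therefore

$$y(\psi-\psi_c)^2\le\tfrac23\Gamma(1-\zeta^2)^2\le\Gamma(1-\zeta)^2(1+\zeta)\le\Gamma Q .$$

This proves (D.1).

For $\beta\in[0,1]$, consider the direction

$$a=1-\beta,\qquad b=u+\bar u\beta . \tag{D.2}$$

It satisfies $\bar ua+b=1$, so (3) gives $\lambda_f^2/V_{\lambda_f}\le I(a,b)$. Take $\beta=1-\psi_c$ and $C=\bar u\beta^2-u$. Let $A+Bx$ be the right-hand side of (D.1), so that $0\le A\le y_c$.

At $u=1$, condition (7) consists of $\psi^2\le\Gamma$ and (D.1). At $u=0$, its second inequality is $\beta^2\psi^2/\Gamma\le\beta^2$. Its first follows from (D.1) because, with $r=1-\psi$,

$$G_0+C=(1-\beta r)^2+\beta^2=1+(\beta-r)^2-r^2(1-\beta^2)\le1+(\psi-\psi_c)^2 .$$

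By Lemma 2, condition (7) holds for every $u$. Finally, $a^2+\Delta\le\psi_c^2+y_c\le1$, so Lemma 1 gives (10). □

## APPENDIX E

*Proof of (11):* We use (10) for short windows, and Lemma 1 with $B=0$ for long windows.

*1) The uniform benchmark.* Let $\rho=1/\psi-1$. Then

$$\bar ua+b=(1+u\rho)(\bar ua+b\psi)+\bar u\rho\,(b\psi-ua).$$

By the Cauchy-Schwarz inequality, the minimum of $G_0+G_1$ subject to $\bar ua+b=1$ is $1/W$, where

$$\begin{aligned}W(u,x)&=(1+u\rho)^2(1-uy)+\bar u^2\rho^2(1-\bar uy)\\&=\bar u(1+\rho^2\Gamma)+u\sigma+v\rho\,[2y+\rho(1-3\Gamma)].\end{aligned} \tag{E.1}$$

Dropping the term $a^2$ in (5), we get

$$\frac{\lambda_f^2}{V^*_{\lambda_f}}\ge(N-1)\,v\,\frac{y(x)}{W(u,x)}\qquad\text{for every }x\le x_c. \tag{E.2}$$

The function $W$ is increasing in $x$. Indeed, $\sigma$, $\rho$ and $\rho^2\Gamma=(\sqrt\sigma-\sqrt\Gamma)^2$ are increasing. Also, $1+\rho=\int_0^1e^{wx}dw$ gives $0\le\rho'\le1+\rho$. The last bracket in (E.1) vanishes at $x=0$ and has derivative

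$$2\Gamma+3\rho\Gamma+\rho'(1-3\Gamma)\ge\Gamma(2+3\rho-2\rho')\ge0 .$$

In particular the bracket is non-negative, so $W$ is concave in $u$.

Put $M(x)=W(u,x)/(\kappa_\lambda y(x))$. The tangent of $W$ at $u=1$ gives $W\le\sigma[1+\bar u(e^x-3+2\psi)]$. Evaluating this at $x_\lambda$ and at $1.4$, and evaluating (E.1) at $\ln3$, we obtain, with coefficients rounded up,

$$M(x_\lambda)\le1+2.75\bar u,\qquad M(1.4)\le1.01+2\bar u, \tag{E.3}$$

$$M(\ln3)\le1.074+0.117\bar u+1.063v\le1.41 . \tag{E.4}$$

*2) Reduction.* We claim that for every $u\in(0,1)$ there are $x_*>0$, a direction (D.2), and constants $A,C$ such that (7) holds with $B=0$ and

$$AM(x_*)\le1,\qquad y(x_*)M(x_*)\le1,\qquad a^2+A\le1 . \tag{E.5}$$

The claim implies (11), as follows.

- If $x_c\le x_*$, then $W(u,x_c)\le W(u,x_*)\le\kappa_\lambda$. Combine (10) with (E.2) at $x=x_c$.
- If $x_c\ge x_*$, Lemma 1 gives $\lambda_f^2/V_{\lambda_f}\le v[1+(N-1)/M(x_*)]$. Combine this with (E.2) at $x=x_*$.

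*3) A sufficient condition for (7).* Consider a direction (D.2) with $D:=\beta^2-ua^2\ge0$. We have $\bar ua+b=1$, $b-ua=\beta$ and $\psi^2\le\min\{\psi,\Gamma\}$. Hence

$$(\bar ua+b\psi)^2\le\bar ua+b\psi^2\le1-by,\qquad (b\psi-ua)^2\le u^2a^2+(\beta^2-u^2a^2)\Gamma .$$

It follows that

$$G_0\le1-\frac{\bar u\beta y}{1-uy},\qquad G_1\le\beta^2-\frac{uDy}{1-\bar uy}.$$

Write $1/y=u+(1-uy)/y$ for the first bound and $1/y=\bar u+(1-\bar uy)/y$ for the second. The arithmetic-geometric mean inequality gives

$$G_0-\frac{\bar uA}{y}\le1-2\bar u\sqrt{\beta A}-vA,\qquad G_1-\frac{uA}{y}\le\beta^2-2u\sqrt{DA}-vA .$$

So (7) holds with $B=0$ and some $C$ whenever

$$\frac{1+\beta^2}{2}\le\sqrt A\,\big(\bar u\sqrt\beta+u\sqrt D\big)+vA . \tag{E.6}$$

*4) Proof of the claim.* There are four ranges of $\bar u$. In the last three we take $x_*=\ln3$, for which $y(x_*)M(x_*)\le\frac23\cdot1.41<1$. The condition $a^2+A\le1$ is immediate in each range.

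*Range $\bar u\le0.1$.* Let $m=\min\{1+2.75\bar u,\ 1.01+2\bar u\}\le1.21$. By (E.3), some $x_*\in\{x_\lambda,1.4\}$ has $M(x_*)\le m$. Since $y(x_*)<0.8$, also $y(x_*)M(x_*)<1$. Take $\beta=1$, $A=1/m$ and $C=-uA$.

The second inequality in (7) becomes $y\psi^2/\Gamma\le uA(u+\bar u\Gamma)$. It holds because $1/\kappa_\lambda<0.65<0.81/1.21\le u^2A$. With $\xi=e^x-1$, the first inequality becomes

$$m\le\sigma\,(1+\bar u\xi)(1+\bar u/\xi).$$

By (1), the right-hand side is at least $1+x^2/12+\bar u(\xi+1/\xi)$. If $x\ge0.35$, this is at least $1.01+2\bar u$. If $x<0.35$, then $\xi<0.42$, and it is at least $1+2.75\bar u$.

*Range $0.1\le\bar u\le1/8$.* Take $\beta=1$ and $A=1/1.21$. Condition (7) holds at $\bar u=0.1$ by the previous range, and at $\bar u=1/2$ by (E.6). It holds in between by Lemma 2. By (E.4), $M(\ln3)\le1.205$ in this range.

*Range $1/8\le\bar u\le1/2$.* Take $\beta=1$ and $A=1/m$, where $m=1+2v-v^2$. Condition (E.6) reads $m\le\sqrt m+v$, which holds because $(1+v-v^2)^2\le m$. By (E.4), the inequality $M(\ln3)\le m$ follows from

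$$0.074+0.117\bar u\le0.937v-v^2 .$$

The right-hand side is concave in $\bar u$, so it suffices to check the endpoints. At $\bar u=1/8$, the two sides are $0.0886\ldots$ and $0.0905\ldots$. At $\bar u=1/2$, they are $0.1325$ and $0.17175$.

*Range $\bar u\ge1/2$.* Take $\beta=2/3$ and $A=0.7$, so that $AM(\ln3)<1$. At $u=1/2$, condition (E.6) reads $13/18\le0.777\ldots$, which holds. At $u=0$, take $C=4/9$. Then $G_1\le C$, and (1) gives

$$y(G_0+C)=\frac{y(5+4\psi+4\psi^2)}{9}\le\frac{5+(4x-1)\Gamma}{9}\le\frac{5+4e^{-5/4}}{9}<0.7 .$$

Lemma 2 covers the intermediate duty cycles. This proves the claim, and hence (11). □

## APPENDIX F

*Proof of Theorem 4:* By (5), $\lambda_f^2/V_{\lambda_f}\le I(0,1)=E\sum_nj(x_n)$, where

$$j(x)=v\,\frac{x^2\Gamma^2}{y}\Big[\frac1{\bar u+u\Gamma}+\frac1{u+\bar u\Gamma}\Big].$$

Changing variables to $\Gamma$ and using partial fractions,

$$\int_0^\infty j(x)\frac{dx}{x}=v\int_0^1(-\ln\Gamma)\Big[\frac{2}{1-\Gamma}-\frac{\bar u}{\bar u+u\Gamma}-\frac{u}{u+\bar u\Gamma}\Big]d\Gamma=\Lambda(u).$$

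The law of the schedule does not depend on $s$. Therefore $\int_{s_0}^{Rs_0}I(0,1)\,ds/s\le(N-1)\Lambda(u)$, which gives (12).

For attainability, let $L=\ln R$ with $R$ large. Draw the inter-sample times independently and log-uniformly from $[1/(LRs_0),\,L/s_0]$. For every $s\in[s_0,Rs_0]$, the range of $x_n$ contains $[1/L,L]$. Let $J(x)$ be the matrix of the quadratic form $vy(G_0+G_1)$ in $(a,b)$. In the positive semidefinite order, the Fisher matrix is at least

$$\frac{N-1}{\ln R+2\ln L}\int_{1/L}^{L}J(x)\frac{dx}x .$$

Here $J_{aa}\ge vy/2$, $|J_{ab}|\le vx\Gamma$ and $J_{bb}=j$. As $R\to\infty$, the $aa$ entry of the integral diverges, the $ab$ entry stays bounded, and the $bb$ entry tends to $\Lambda(u)$. The inverse of the integral thus tends to $\mathrm{diag}(0,1/\Lambda(u))$. Since the gradient of $\ln\lambda_f$ is $(\bar u,1)$, the result follows. □

## APPENDIX G

*Proof of Theorem 5:* The samples form an irreducible Markov chain with transition probabilities $p=uy_c$ and $q=\bar uy(\delta x_c)$. The limiting fraction of idle samples is $q/(p+q)$, so (2) gives

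$$\lim_{N\to\infty}\frac{I(a,b)}{N}=\frac{pq}{p+q}\big[G_0(x_c)+G_1(\delta x_c)\big]. \tag{G.1}$$

After division by $v$, this converges as $u\to0$ to the positive definite form

$$y_c\Big[(a+b\psi_c)^2+\frac{b^2}{\sigma(\delta x_c)}\Big].$$

Inverting this form and using (3), we obtain

$$\frac{NV_u}{v}\to\frac{1+\psi_c^2\,\sigma(\delta x_c)}{y_c},\qquad\frac{NvV_{\lambda_n}}{\lambda_n^2}\to\frac{\sigma(\delta x_c)}{y_c}.$$

Now $\sigma(\delta x_c)\to1$ as $\delta\to0$, while $NV_{u,CR}/v\to(1+\Gamma_c)/y_c$. This proves the first two limits.

For the third, note that the minimizing direction behind (E.1) has

$$a=\frac{(1+u\rho)(1-uy)-\bar u\rho(1-\bar uy)}{W},$$

which is bounded on $0<x\le x_c$. The term dropped in (E.2) is therefore $O(1)$ uniformly in $x$. After exchanging the states, this gives

$$\lim_{N\to\infty}\frac{\lambda_n^2}{NvV^*_{\lambda_n}}=\sup_{0<x\le x_c}\frac{y(x)}{W(\bar u,x)}.$$

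As $u\to0$, $W(\bar u,x)\to\sigma(x)$ uniformly on $(0,x_c]$. By (1), the supremum tends to $1/\kappa_\lambda$ when $x_c\ge x_\lambda$, which proves the third limit.

Choosing $x_c$ to be a maximizer in the definition of $\kappa_u$ shows that $\kappa_u$ cannot be reduced. Letting $x_c\to\infty$ shows the same for $\kappa_\lambda$. □
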